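\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newcommand{\Real}{\mathbb R}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}

\newcommand{\Wf}{\mathring W{}_1^1}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hm}{\mathcal{H}^{n-1}}
\newcommand{\norm}[1]{\|#1\|_{p(\cdot)}}

\title{On boundedness of symmetrization in Sobolev spaces with variable exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\section*{Abstract}

We describe all bounded upper semicontinuous exponents $p(x)$ for which the
P\'olya--Szeg\H{o} inequality $\norm{\nabla u^*}\le C\norm{\nabla u}$ holds in a ball or in
$\Real^n$, and all those for which symmetrization maps the Sobolev space in a ball into itself.
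For $n\ge2$ these two classes differ. For an arbitrary continuous exponent in a ball we find the
critical summability exponent of $\nabla u^*$.

MSC classes: 46E35, 26D10, 49Q20

}

\section{Introduction}

Let $B_r\subset\Real^n$ be the open ball of radius $r$ centered at the origin, and let
$\Omega=B_R$ be either the unit ball ($R=1$) or the whole space ($R=\infty$). For a measurable set
$E\subset\Omega$ let $E^*$ be the centered ball of the same measure. A nonnegative function
$u\in\Wf(\Omega)$ is always extended by zero, and its (Schwarz) symmetrization is
$$
u^*(x)=\int\limits_0^\infty\chi_{E_t^*}(x)\,dt,\qquad\text{where } E_t=\{u>t\}.
$$

For a constant exponent $p\ge1$ the P\'olya--Szeg\H{o} principle asserts that
$u^*\in\Wf(\Omega)$ and
$$
\|\nabla u^*\|_{L^p}\le\|\nabla u\|_{L^p},
$$
see \cite{BZ} and the survey \cite{Tal}.

Integrands depending on $x$ have mostly been studied in the case where $x$ enters through a weight.
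We refer to \cite{Br,BN-CV,BCFM} for rearrangements in one variable and to \cite{BBMP,ABCMP} for
radial weights. For a variable exponent, polarizations with respect to its hyperplanes of symmetry
were used in \cite{MSS}, and rearrangements in Lebesgue spaces were studied in \cite{FR}.
The closest work is that of Bankevich and Nazarov \cite{BN} on the functionals
$$
\J(u)=\int\limits_\Omega|\nabla u|^{p(x)}dx,\qquad
\I(u)=\int\limits_\Omega(1+|\nabla u|^2)^{\frac{p(x)}2}dx.
$$
For $n=1$ they showed that the inequality $\J(u^*)\le\J(u)$ forces $p$ to be constant, whereas
$\I(u^*)\le\I(u)$ is equivalent to evenness and a strengthened convexity of $p$. For $n\ge2$ they
obtained a negative result on Steiner symmetrization.

These theorems concern inequalities with constant one. They leave open whether symmetrization acts
in the variable exponent Sobolev space at all, and this is the question we answer.
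Let $p:\Omega\to[1,\infty)$ be bounded and upper semicontinuous, let
$$
\norm f=\inf\Big\{\kappa>0:\ \int_\Omega|f/\kappa|^{p(x)}dx\le1\Big\}
$$
be the Luxemburg norm (see \cite{DHHR}), and let $\W$ be the set of nonnegative $u\in\Wf(\Omega)$
with $\J(u)<\infty$. We study the invariance property
\begin{equation}\label{inv}
u^*\in\W\qquad\text{for all } u\in\W
\end{equation}
and the stronger property
\begin{equation}\label{PS}
\norm{\nabla u^*}\le C\norm{\nabla u}\qquad\text{for all } u\in\W.
\end{equation}

The paper has six sections. Sections 2 and 3 contain the main results, which are criteria for
(\ref{PS}) and, in the ball, for (\ref{inv}) (Theorems \ref{mainThm} and \ref{invThm}).
Both properties require that $p(x)=P(|x|)$ with nondecreasing $P$. On an interval this is enough,
but for $n\ge2$ a further condition appears. In the ball, (\ref{PS}) is also equivalent to
$\I(u^*)\le C\,\I(u)$.

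In Section 4 we simplify the criteria for log-H\"older exponents in the ball, $n\ge2$. In this
case (\ref{PS}) holds if and only if $P$ is nondecreasing and convex up to a dilation of one step:
for some $M\ge1$
\begin{equation}\label{aconv}
2P(r)\le P(r-\eps)+P(r+M\eps),\qquad 0<M\eps\le r.
\end{equation}
Property (\ref{inv}) holds if and only if $P$ is nondecreasing and satisfies (\ref{aconv})
piecewise. Thus symmetrization may preserve the space without being bounded, and it may fail to
preserve the space for a smooth strictly increasing $P$. We also show that (\ref{PS}) by itself
makes $P$ locally H\"older continuous.

Section 5 gives a P\'olya--Szeg\H{o} inequality for every continuous exponent in the ball. There
the exponent is rearranged together with the function. In Section 6 we prove that Steiner
symmetrization does not even preserve the space unless $p$ is independent of the symmetrized
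variables.

The letters $c$, $C$ stand for positive constants which may change from line to line.

\section{Necessary conditions}

A set $E$ is called smooth if it is open and bounded, $\partial E\in C^\infty$ and
$\overline E\subset\Omega$. We use the following elementary fact several times. If $Z$ is compact,
$G$ is open, $Z\subset G\subset\Omega$ and $|Z|<v<|G|$, then there is a smooth $E$ with
$Z\subset E\Subset G$ and $|E|=v$. (Take a small smooth neighborhood of $Z$ and add finitely many
disjoint balls.)

For $x\in\Omega\setminus\{0\}$ we define two radial exponents:
\begin{align*}
\widehat p(x)&=\inf\big\{\max_{\partial E}p:\ E\text{ is smooth},\ |E|=|B_{|x|}|\big\},\\
p_\#(x)&=\inf\big\{t:\ x\in\{p<t\}^*\big\}.
\end{align*}
The second one is the radially increasing rearrangement of $p$.

\begin{lm}\label{upper}
Let $q\ge1$ be a bounded measurable function such that
$\int_\Omega|\nabla u^*|^{q(x)}dx<\infty$ for all $u\in\W$. Then $q\le\widehat p$ a.e.
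\end{lm}

\begin{proof}
Let $\widehat p(x_0)<t$. Take a smooth $E$ with $|E|=|B_{|x_0|}|$ and $p<t$ on $\partial E$, and
let $d$ be the signed distance to $\partial E$, negative in $E$. For small $b>0$ we have $p<t$ on
$\{|d|\le b\}$, the sets $\{d<s\}$, $|s|\le b$, are smooth, and the relation
$|\{d<s\}|=|B_{\rho(s)}|$ defines a smooth function $\rho$ with $\rho'>0$. In particular,
$\widehat p<t$ in the annulus $N=\{\rho(-b)<|x|<\rho(b)\}\ni x_0$. So the set $\{\widehat p<t\}$
is open.

Let $g\in L^t(\Real)$ be nonnegative and vanish outside $(-b,b)$. Then
$u(x)=\int_{d(x)}^\infty g$ belongs to $\W$, and $u^*(x)=\int_s^\infty g$ for $|x|=\rho(s)$.
Hence every nonnegative radial $f\in L^t(N)$ coincides in $N$ with some $|\nabla u^*|$, and
therefore $\int_Nf^{q(x)}dx<\infty$.

Suppose that $q>t$ on a subset of $N$ of positive measure. By the Fubini theorem there are $t'>t$,
$c>0$ and a set $Z$ of radii, $|Z|>0$, such that $\Hm(\{q>t'\}\cap N\cap\partial B_s)\ge c$ for
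$s\in Z$. A function $f\ge1$ whose profile is in $L^t$ but not in $L^{t'}(Z)$ gives a
contradiction. Thus $q\le t$ a.e. on $\{\widehat p<t\}$, and it remains to let $t$ run over the
rationals.
\end{proof}

\begin{thm}\label{radial}
Suppose that (\ref{inv}) holds. Then $p(x)=P(|x|)$ a.e., where $P$ is nondecreasing.
\end{thm}

\begin{proof}
The set $G=\{p<t\}$ is open, so it compactly contains smooth sets of any measure less than $|G|$.
Hence $\widehat p<t$ in $G^*\setminus\{0\}$. By Lemma \ref{upper} with $q=p$, almost every point
of $G^*$ lies in $G$. So $G=G^*$ up to a null set (also if $|G|=\infty$, since then
$G^*=\Real^n$). As $t$ is arbitrary, $p=p_\#$ a.e.
\end{proof}

Values of $p$ on a null set do not affect (\ref{inv}) and (\ref{PS}). So, whenever $P$ appears
below, it is nondecreasing and $p(x)=P(|x|)$ everywhere. We put
$$
\theta(r)=1-\frac1{P(r)}.
$$
A quadruple $(r,\eps,\delta,\lambda)$ of positive numbers is called {\it admissible} for an open
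interval $I\subset(0,R)$ if
$$
r-\eps\in I,\qquad r+\delta\in I,\qquad\lambda\ge1,\qquad
\max\{\delta^n,\lambda^{-1}\}\le\eps r^{n-1}.
$$
Note that then $\delta<r$. We say that $P$ satisfies the {\it three-point condition} on $I$ if
there is $A\ge2$ such that for all admissible quadruples
\begin{equation}\label{T}
\lambda^{\theta(r)}\le A\Big(\lambda^{\theta(r-\eps)}+\frac\eps\delta\,\lambda^{\theta(r+\delta)}\Big).
\end{equation}
Inequality (\ref{T}) is trivial for $\delta\le A\eps$. In particular, it is no restriction for
$n=1$.

\begin{thm}\label{necessary}
{\bf 1}. If (\ref{PS}) holds, then $P$ satisfies the three-point condition on $(0,R)$.
If $R=\infty$, then in addition
\begin{equation}\label{decay}
\sup_{r>0}\,(P(\infty)-P(r))\ln(e+r)<\infty.
\end{equation}

{\bf 2}. If $R=1$ and (\ref{inv}) holds, then there is a partition $0=r_0<\dots<r_k=1$ such that
$P$ satisfies the three-point condition on every $(r_{i-1},r_i)$.
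\end{thm}

The proof uses test functions whose level sets are obtained from $B_r$ by removing a shell of
thickness $\eps$ and placing its volume outside, in balls of size $\delta$. For an admissible
quadruple we put
$$
\eta=\frac1{\lambda r^{n-1}}\le\eps,\qquad
Q=\frac{\lambda^{\theta(r)}}{\lambda^{\theta(r-\eps+\eta)}+\frac\eps\delta\lambda^{\theta(r+\delta)}}.
$$

\begin{lm}\label{test}
For any admissible quadruple there is a Lipschitz function $u$, $0\le u\le1$, such that $u=1$ in
$B_{r-\eps}$, $u=0$ outside $B_{r+\delta}$, and $\norm{\nabla u^*}\ge c(n)\,Q\,\norm{\nabla u}$.
\end{lm}

\begin{proof}
All constants in this proof depend only on $n$. Since $Q\le\delta/\eps$, for $\delta\le C_0\eps$
we can take $u=u^*$. So let $\delta>C_0\eps$ with $C_0$ large; then $n\ge2$. Put
$$
N=\lceil 4^nn\,\eps r^{n-1}\delta^{-n}\rceil\le C\,\frac\eps\delta\Big(\frac r\delta\Big)^{n-1}.
$$
If $C_0$ is large enough, the sphere $|x|=r+\delta/2$ contains $N$ points with mutual distances at
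least $\delta$. Let $F$ be the union of the balls of radius $\delta/4$ centered at these points.
Then $|F|+|B_{r-\eps}|\ge|B_r|$. We set
$$
u(x)=\Big(1-\frac{{\rm dist}(x,B_{r-\eps})}\eta\Big)_++\Big(1-\frac{{\rm dist}(x,F)}{\eta'}\Big)_+,
\qquad\eta'=\frac{\delta\eta}{4\eps}\le\frac\delta4.
$$
The set $\{0<u<1\}$ consists of the shell $S_1\subset B_{r-\eps+\eta}\subset B_r$ and of the layer
$S_2\subset B_{r+\delta}\setminus B_r$ around $F$. Moreover,
$$
|S_1|\le C\eta r^{n-1}=C/\lambda,\qquad|S_2|\le CN\delta^{n-1}\eta'\le C/\lambda.
$$
If $|S|\le C/\lambda$, $C\ge1$, and $p\le t$ on $S$, then $\norm{\chi_S}\le C\lambda^{-1/t}$ by the
definition of the norm. Therefore
$$
\norm{\nabla u}\le\frac{\norm{\chi_{S_1}}}\eta+\frac{\norm{\chi_{S_2}}}{\eta'}
\le Cr^{n-1}\Big(\lambda^{\theta(r-\eps+\eta)}+\frac\eps\delta\lambda^{\theta(r+\delta)}\Big).
$$

On the other hand, $u^*=1$ in $B_r$, so $\int|\nabla u^*|\,dx\ge cr^{n-1}$. The set
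$S=\{0<u^*<1\}$ lies outside $B_r$, and $|S|\le C/\lambda$. We use the Young inequality
\begin{equation}\label{Young}
s\,\lambda^{1-1/p}\le s^p+\lambda\qquad(s,\lambda\ge0,\ p\ge1)
\end{equation}
with $s=|\nabla u^*|/\norm{\nabla u^*}$ and integrate over $S$. This gives
$$
c\,\lambda^{\theta(r)}r^{n-1}\le(1+\lambda|S|)\,\norm{\nabla u^*}\le C\norm{\nabla u^*},
$$
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{necessary}]
Suppose that $Q$ is bounded on $I$, that is, over all quadruples admissible for $I$. If such a
quadruple satisfies $r-\eps-\eta\in I$, then $(r,\eps+\eta,\delta,\lambda)$ is admissible too.
Since $\eps+\eta\le2\eps$, the bound for the new quadruple gives (\ref{T}) for the original one.
Also, (\ref{T}) is trivial for $\eps\ge r/2$. Consequently:

(a) if $Q$ is bounded on $(0,b)$, the three-point condition holds on $(0,b)$;

(b) if $Q$ is bounded on $(s-2b,s)$, it holds on $(s-b,s)$.

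\smallskip
{\bf 1}. The first assertion follows from Lemma \ref{test} and (a). For $R=\infty$ take
$u(x)=(r-|x-x_0|)_+$, where $|B_r|\ge1$, and let $|x_0|\to\infty$. Then (\ref{PS}) yields
$$
|B_r|^{1/P(r)}\le\norm{\chi_{B_r}}\le C|B_r|^{1/P(\infty)},
$$
which implies (\ref{decay}).

\smallskip
{\bf 2}. We may assume $n\ge2$. By compactness it suffices to prove the three-point condition on
small left and right neighborhoods in $(0,1)$ of an arbitrary point $s\in[0,1]$.

Fix one of the two sides and suppose that $Q$ is unbounded on every neighborhood on this side.
Then Lemma \ref{test} provides pairwise disjoint segments $[r_j-\eps_j,r_j+\delta_j]$ and multiples
$u_j$ of the corresponding test functions with $\norm{\nabla u_j}=2^{-j}$ and
$\norm{\nabla u_j^*}\ge1$. So $\J(u_j)\le2^{-j}$ and $\J(u_j^*)\ge1$. The series $u=\sum u_j$
converges in $\Wf(\Omega)$, and $\J(u)\le1$. Both $u_j$ and $u_j^*$ vanish outside
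$B_{r_j+\delta_j}$ and equal $\max u_j$ in $B_{r_j-\eps_j}$. Hence the radial nonincreasing function
$\sum u_j^*$ is equimeasurable with $u$ on each annulus and equals $u$ elsewhere. Thus
$u^*=\sum u_j^*$ and $\J(u^*)=\infty$, contrary to (\ref{inv}).

So $Q$ is bounded on small one-sided neighborhoods of $s$. By (a) and (b), it remains to consider
a right neighborhood of $s>0$. For small $\tau$ the quadruple
$$
r=s+\tau,\qquad\eps=\tau-\tau^2/2,\qquad\delta=\tau^{2/3},\qquad\lambda=2\tau^{-2}r^{1-n}
$$
is admissible, and $\eta=\tau^2/2$. Hence
$$
c\le\lambda^{\theta(s+\tau^2)-\theta(s+\tau)}+\tau^{1/3}\lambda^{\theta(r+\delta)-\theta(r)}.
$$
As $\tau\to0$, both $\theta(r+\delta)$ and $\theta(r)$ tend to $\theta(s+0)$, so the last term tends
to zero. Therefore $\theta(s+\tau)-\theta(s+\tau^2)\le C/\ln\frac1\tau$ for all small $\tau$.
Summing this over $\tau,\tau^2,\tau^4,\dots$ we get
\begin{equation}\label{rightlog}
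\theta(s+\tau)-\theta(s+0)\le C/\ln\tfrac1\tau.
\end{equation}
Now take any quadruple admissible for $(s,s+b)$, $b$ small. The case $r-\eps-\eta>s$ was settled
at the beginning of the proof. Otherwise $s<r-\eps<r-\eps+\eta\le s+2\eta$. Since
$\lambda\le s^{1-n}/\eta$, estimate (\ref{rightlog}) gives
$\lambda^{\theta(r-\eps+\eta)}\le C\lambda^{\theta(r-\eps)}$, and the bound for $Q$ turns into
(\ref{T}).
\end{proof}

\section{Proof of inequality $\norm{\nabla u^*}\le C\norm{\nabla u}$}

Here we prove the converse of Theorem \ref{necessary}. The main step is an isoperimetric inequality
for the weights $\lambda^{\theta(|x|)}$ with a constant independent of $\lambda$. We write
$\partial^*E$ for the reduced boundary and refer to \cite{AFP} for standard facts on sets of finite
perimeter. Radial vector fields, as in the next lemma, are a familiar tool in weighted isoperimetric
problems, see, e.g., \cite[Section 5.1]{ABCMP}.

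\begin{lm}\label{geom}
Let $E\subset\Real^n$ have finite perimeter, $|E|=|B_r|$, and $0<\eps\le r$. Put
$\rho=(\eps r^{n-1})^{1/n}$ and $\psi(x)=\min\{(|x|-r+\eps)_+,\rho\}$. Then
$$
\int\limits_{\partial^*E}\psi\,d\Hm\ge c(n)\,\eps r^{n-1}.
$$
\end{lm}

\begin{proof}
For $n=1$ the set $\partial^*E$ contains a point with $|x|\ge r$, where $\psi=\eps$. Let $n\ge2$.
Denote the integral by $\Psi$ and put $E'=E\cap\{0<\psi<\rho\}$, $E''=E\cap\{\psi=\rho\}$.
The divergence of the bounded Lipschitz field $\psi\,x/|x|$ is at least $\chi_{\{0<\psi<\rho\}}$,
so $|E'|\le\Psi$. The Sobolev inequality for the $BV$ function $\psi\chi_E$ gives
$$
\rho\,|E''|^{\frac{n-1}n}\le C(\Psi+|E'|)\le2C\Psi.
$$
Since $|E'|+|E''|\ge|B_r|-|B_{r-\eps}|\ge|B_1|\rho^n$, one of these two estimates yields
$\Psi\ge c\rho^n$.
\end{proof}

We introduce the maximal function
$$
m(r)=\sup_{0<\eps<r}\frac{\theta(r)-\theta(r-\eps)}{\eps r^{n-1}}
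$$
and denote by $h(r)$ the least $\lambda\in[e,\infty]$ with $\lambda\ln^2\lambda\ge m(r)$. In the
variable $v=r^n$, the function $m/n$ does not exceed the Hardy--Littlewood maximal function of the
measure $d\theta(v^{1/n})$, whose mass is at most one. So
$|\{x\in\Omega:m(|x|)>t\}|\le C/t$, whence
\begin{equation}\label{hint}
|\{x\in\Omega:h(|x|)>e\}|<\infty,\qquad
\int\limits_\Omega(h(|x|)-e)\,dx\le\int\limits_e^\infty\frac{C\,d\lambda}{\lambda\ln^2\lambda}<\infty.
\end{equation}

\begin{lm}\label{isop}
Let $P$ satisfy the three-point condition on $I=(\alpha,\beta)$. Then there are $b,c>0$ with the
following property. Let $E\subset\Omega$ have finite perimeter, $|E|=|B_r|$, $r\in I$, and let one
of the following assumptions hold:

{\rm(i)} $I=(0,R)$, and $0<|x|<R$ for $\Hm$-a.e. $x\in\partial^*E$;

{\rm(ii)} $r<\alpha+b$, and $\alpha<|x|<R$ for $\Hm$-a.e. $x\in\partial^*E$;

{\rm(iii)} $\beta<\infty$, $r>\beta-b$, and $|x|<\beta$ for $\Hm$-a.e. $x\in\partial^*E$.

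\noindent Then for all finite $\lambda\ge h(r)$
\begin{equation}\label{iso}
\int\limits_{\partial^*E}\lambda^{\theta(|x|)}d\Hm\ge c\,\lambda^{\theta(r)}r^{n-1}.
\end{equation}
\end{lm}

\begin{proof}
Choose $b\le(\beta-\alpha)/2$ so that $r+((r-\alpha)r^{n-1})^{1/n}<\beta$ for
$\alpha<r<\alpha+b$. We write $a(s)=\lambda^{\theta(s)}$ and $L=\ln\lambda\ge1$.

Suppose first that $a(s)\ge a(r)/(2A)$ for all $s>\alpha$. In cases (i) and (ii) the classical
isoperimetric inequality gives (\ref{iso}). In case (iii) we use Lemma \ref{geom} with
$\eps=r-\alpha\ge(\beta-\alpha)/2$ and note that $\psi\le\beta\chi_{\{|x|>\alpha\}}$.

Otherwise $a(r-\eps)<a(r)/(2A)$ for some $\eps\in(0,r-\alpha)$. Since $m(r)<\infty$, the function
$a$ is left continuous at $r$. Halving $\eps$ finitely many times, we achieve
\begin{equation}\label{stop}
a(r-\eps)<\frac{a(r)}{2A}\le a(r-\eps/2).
\end{equation}
We claim that
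\begin{equation}\label{growth}
a(r+\delta)\ge c\,\frac\delta\eps\,a(r)\qquad\text{if}\quad
0<\delta\le(\eps r^{n-1})^{1/n},\quad r+\delta<\beta.
\end{equation}

The quadruple $(r,\eps,\delta,\lambda)$ need not be admissible. However, by (\ref{stop}) and the
definition of $h$,
$$
1<L\,(\theta(r)-\theta(r-\eps))\le L\,m(r)\,\eps r^{n-1}\le\lambda L^3\eps r^{n-1}.
$$
So $(r,\eps,\delta,\mu)$ is admissible for $\mu=\lambda L^3$. As $\mu\ge\lambda$, we have
$\mu^{\theta(r-\eps)}<\mu^{\theta(r)}/(2A)$, and (\ref{T}) gives
$\mu^{\theta(r+\delta)-\theta(r)}\ge\delta/(2A\eps)$. Further, $\lambda=\mu^{1-\gamma}$ with
$\gamma=3\ln L/(L+3\ln L)$. Hence for $\delta\le2L^3\eps$
$$
\frac{a(r+\delta)}{a(r)}\ge\Big(\frac\delta{2A\eps}\Big)^{1-\gamma}
\ge\frac\delta{2A\eps}\,L^{-3\gamma}\ge\frac\delta{2A\eps}\exp\Big(-\frac{9\ln^2L}L\Big)
\ge c\,\frac\delta\eps.
$$
Now let $\delta>2\delta_0$, where $\delta_0=L^3\eps$. The quadruple
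$(r+\delta_0,\eps+\delta_0,\delta-\delta_0,\lambda)$ is admissible, and
$a(r-\eps)<a(r+\delta_0)/(2A)$. By (\ref{T}) and the case just proved,
$$
a(r+\delta)\ge\frac{\delta-\delta_0}{2A(\eps+\delta_0)}\,a(r+\delta_0)
\ge\frac\delta{8A\delta_0}\cdot c\,\frac{\delta_0}\eps\,a(r).
$$
This proves (\ref{growth}).

Finally, take $\rho$ and $\psi$ from Lemma \ref{geom} with $\eps/2$ in place of $\eps$. By that
lemma it suffices to show that $a(|x|)\ge c\,a(r)\psi(x)/\eps$ a.e. on $\partial^*E$. For
$|x|\le r-\eps/2$ we have $\psi=0$. For $r-\eps/2<|x|\le r+\eps$ we have $\psi\le2\eps$ and use
(\ref{stop}). For $|x|>r+\eps$ we use (\ref{growth}) with
$\delta=\min\{|x|-r,\rho\}\ge\psi(x)/2$. Here $r+\delta<\beta$ holds in cases (i) and (iii) because
$|x|<\beta$, and in case (ii) by the choice of $b$.
\end{proof}

To pass from sets to functions we need the coarea formula.

\begin{prop}\label{coarea}
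{\rm(See \cite[Theorems 3.40 and 3.59]{AFP}, applied to truncations of $u$.)}
Let $u\in W_1^1(\Real^n)$, $u\ge0$. Then $E_t$ has finite perimeter for a.e. $t>0$, and for any
Borel function $g\ge0$
$$
\int\limits_{\Real^n}g(x,u(x))|\nabla u|\,dx=\int\limits_0^\infty\int\limits_{\partial^*E_t}g(x,t)\,d\Hm\,dt.
$$
\end{prop}

In particular, if $|Z|=0$ then $\Hm(Z\cap\partial^*E_t)=0$ for a.e. $t$. Define $r(t)$ by
$E_t^*=B_{r(t)}$. The same remark for $u^*$ shows that $r(t)$ avoids a given null set of radii for
a.e. $t\in(0,\sup u)$.

The next lemma is a version of the classical derivation of P\'olya--Szeg\H{o} inequalities from
isoperimetric ones, cf. \cite{Tal,BBMP}. In it $p$ need not be radial.

\begin{lm}\label{transfer}
Let $q\ge1$ and $H>0$ be Borel functions on $(0,R)$, let $q$ be bounded and
$H(|x|)\in L^1(\Omega)$. Let $u\in\W$. Suppose that for a.e. $t\in(0,\sup u)$ and all finite
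$\lambda\ge H(r(t))$
\begin{equation}\label{iso2}
\int\limits_{\partial^*E_t}\lambda^{1-1/p(x)}d\Hm\ge c\,\lambda^{1-1/q(r(t))}\,r(t)^{n-1}.
\end{equation}
Then, with $C$ depending only on $c$, $n$ and $\sup p$,
$$
\int\limits_\Omega|\nabla u^*|^{q(|x|)}dx\le C\J(u)+\int\limits_\Omega H(|x|)\,dx.
$$
\end{lm}

\begin{proof}
We identify radial functions with their profiles. Put $f=\min\{|\nabla u^*|^q,k\}\chi_{B_k}$,
$k\in\mathbb N$. Let $T$ be a Borel set of full measure in $(0,\sup u)$ on which (\ref{iso2}) holds,
$r(t)<R$, $H(r(t))<\infty$ and $|\{u=t\}|=0$. We set $\Lambda(t)=(f+H)(r(t))$ for $t\in T$ and
$\Lambda(t)=0$ otherwise.

If $u^*(x)=t\in T$ then $|x|=r(t)$, and $\nabla u^*=0$ a.e. on $\{u^*\notin T\}$. So
$\Lambda(u^*)\le f+H$, with equality a.e. on $\{\nabla u^*\ne0\}$. In particular,
$$
\int\Lambda(u)\,dx=\int\Lambda(u^*)\,dx\le\int(f+H)\,dx.
$$
We apply Proposition \ref{coarea} to $u^*$ and to $u$, use (\ref{iso2}) with $\lambda=\Lambda(t)$,
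and then use (\ref{Young}):
\begin{multline*}
\int f\,dx\le\int\Lambda(u^*)^{1-1/q}|\nabla u^*|\,dx
\le C_1\int\Lambda(u)^{1-1/p}|\nabla u|\,dx\\
\le\frac12\J(2C_1u)+\frac12\int(f+H)\,dx.
\end{multline*}
Since $f$ is integrable, $\int f\le\J(2C_1u)+\int H$. It remains to let $k\to\infty$.
\end{proof}

We are ready to prove the main results.

\begin{thm}\label{mainThm}
Let $p\ge1$ be bounded and upper semicontinuous in $\Omega$. The following statements are
equivalent.

{\bf 1}. Inequality (\ref{PS}) holds.

{\bf 2}. $\J(u^*)\le C(1+\J(u))$ for all $u\in\W$. (For $R=1$ this is the same as
$\I(u^*)\le C\,\I(u)$.)

{\bf 3}. $p(x)=P(|x|)$ a.e., where $P$ is nondecreasing and satisfies the three-point condition on
$(0,R)$, and also (\ref{decay}) if $R=\infty$.
\end{thm}

\begin{proof}
Statement {\bf 2} implies {\bf 1} by homogeneity, and {\bf 1} implies {\bf 3} by Theorems
\ref{radial} and \ref{necessary}. Assume {\bf 3}. For a.e. $t\in(0,\sup u)$ the set $E_t$ satisfies
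assumption (i) of Lemma \ref{isop}. If $R=1$, then $h(|x|)$ is integrable by (\ref{hint}), and Lemma
\ref{transfer} with $q=P$, $H=h$ gives {\bf 2}.

For $R=\infty$ we put $H(r)=h(r)$ if $h(r)>e$ and $H(r)=(e+r)^{-n-1}$ otherwise. By (\ref{hint}),
$H(|x|)$ is integrable. We only have to check (\ref{iso}) for $(e+r)^{-n-1}\le\lambda\le e$.
In this range $\lambda^{\theta(|x|)}\ge c\lambda^{\theta(r)}$ for all $x$. This is obvious for
$\lambda\ge1$, while for $\lambda<1$ condition (\ref{decay}) gives
$\lambda^{\theta(|x|)-\theta(r)}\ge\lambda^{\theta(\infty)-\theta(r)}\ge c$. So (\ref{iso}) follows
from the classical isoperimetric inequality.
\end{proof}

\begin{thm}\label{invThm}
Let $R=1$, and let $p\ge1$ be bounded and upper semicontinuous. Then (\ref{inv}) holds if and only
if $p(x)=P(|x|)$ a.e., where $P$ is nondecreasing and satisfies the three-point condition on every
open interval of some finite partition of $[0,1]$.
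\end{thm}

\begin{proof}
Necessity was proved in Theorems \ref{radial} and \ref{necessary}. Conversely, fix $u\in\W$.
By Lemma \ref{transfer} it suffices to prove (\ref{iso}) for a.e. set $E_t$ and all finite
$\lambda\ge h(r(t))$, with $c$ depending on $u$. By compactness, we may restrict $r(t)$ to a small
one-sided neighborhood of an arbitrary point $s\in[0,1]$. On such a neighborhood the three-point
condition holds.

Consider the right side. If $|B_s\setminus E_t|=0$ whenever $r(t)>s$, then case (ii) of Lemma
\ref{isop} applies with $\alpha=s$. Otherwise $\gamma=|B_s\setminus E_{t_0}|>0$ for some $t_0$ with
$r(t_0)>s$. For $s<r(t)<r(t_0)$ we have $E_t\subset E_{t_0}$, so
\begin{equation}\label{out}
|E_t\setminus B_{r(t)}|=|B_{r(t)}\setminus E_t|\ge\gamma.
\end{equation}

Consider the left side. If $|E_t\setminus B_s|=0$ whenever $r(t)<s$, then case (iii) applies with
$\beta=s$. Otherwise $\gamma=|E_{t_0}\setminus B_s|>0$ for some $t_0$ with $r(t_0)<s$, and
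(\ref{out}) holds for $r(t_0)<r(t)<s$.

It remains to treat the sets satisfying (\ref{out}). The divergence theorem for the field
$(|x|-r(t))_+\,x/|x|$ gives $\Hm(\partial^*E_t\setminus B_{r(t)})\ge\gamma$. Since $\theta$ is
nondecreasing, (\ref{iso}) holds with $c=\gamma$.
\end{proof}

\section{On the three-point condition}

In this section $R=1$ and $n\ge2$. We call a nondecreasing function $P$ {\it almost convex} on $I$
if there is $M\ge1$ such that (\ref{aconv}) holds whenever $r-\eps$ and $r+M\eps$ lie in $I$. As
usual, $P$ is log-H\"older on $I$ if $|P(r)-P(s)|\ln(e+|r-s|^{-1})\le K_0$ for distinct $r,s\in I$.
Note that the increments of $P$ and of $\theta$ differ at most by the factor $(\sup p)^2$.

\begin{lm}\label{conv}
If $P$ is almost convex on $I$, then it satisfies the three-point condition on $I$. The converse is
true if $P$ is log-H\"older on $I$.
\end{lm}

\begin{proof}
Let $P$ be almost convex, $r-\eps,\,r+\delta\in I$ and $\delta\le r$. Put
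$D(s)=P(r-\eps+s)-P(r-\eps)$. If $s\ge\eps$ and $(M+1)s\le\eps+\delta$, then
$Ms\le\delta\le r-\eps+s$, and (\ref{aconv}) at the point $r-\eps+s$ gives $D((M+1)s)\ge2D(s)$.
Iterating, we obtain
\begin{equation}\label{power}
P(r+\delta)-P(r-\eps)\ge\frac12\Big(\frac\delta\eps\Big)^\gamma\big(P(r)-P(r-\eps)\big),
\qquad\gamma=\frac{\ln2}{\ln(M+1)}.
\end{equation}
If $(\theta(r)-\theta(r-\eps))\ln\lambda\le1$, then (\ref{T}) holds with $A=e$. Otherwise
(\ref{power}) gives
$$
(\theta(r+\delta)-\theta(r))\ln\lambda\ge c\Big(\frac12\Big(\frac\delta\eps\Big)^\gamma-1\Big)
\ge\ln\frac\delta\eps-C,
$$
and (\ref{T}) follows again.

Conversely, let $r-\eps,\,r+M\eps\in I$ and $M\eps\le r$. We may assume that
$\Delta=\theta(r)-\theta(r-\eps)>0$. Put
$$
K=\max\{nK_0,\ln2A\},\qquad\lambda=e^{K/\Delta},\qquad\delta=\sqrt M\,\eps.
$$
Then $\lambda^{-1}\le\eps^n\le\delta^n\le M^{n-1}\eps^n\le\eps r^{n-1}$, so the quadruple is
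admissible. Since $\lambda^{-\Delta}\le1/(2A)$, inequality (\ref{T}) yields
$$
\theta(r+M\eps)-\theta(r)\ge\theta(r+\delta)-\theta(r)\ge\frac\Delta K\ln\frac{\sqrt M}{2A}.
$$
For $M$ large the right-hand side exceeds $(\sup p)^2\Delta$, and we get (\ref{aconv}).
\end{proof}

Combining this lemma with Theorems \ref{mainThm} and \ref{invThm}, we obtain the following.

\begin{thm}\label{logThm}
Let $p$ be log-H\"older in the unit ball, $n\ge2$.

{\bf 1}. Inequality (\ref{PS}) holds if and only if $p(x)=P(|x|)$, where $P$ is nondecreasing and
almost convex on $(0,1)$.

{\bf 2}. Property (\ref{inv}) holds if and only if $p(x)=P(|x|)$, where $P$ is nondecreasing and
almost convex on every open interval of some finite partition of $[0,1]$.
\end{thm}

Away from the center and the boundary, regularity of the exponent follows from (\ref{PS}).

\begin{thm}\label{regThm}
Let $p$ be bounded and upper semicontinuous in the unit ball, $n\ge2$, and let (\ref{PS}) hold.
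Then $P$ is almost convex and H\"older continuous on every interval $I\Subset(0,1)$, and it is
strictly increasing on the set $\{P>P(+0)\}$.
\end{thm}

\begin{proof}
For $r\in I$ and small $\eps$ the quadruple $(r,\eps,\eps^{2/3},\eps^{-2})$ is admissible for
$(0,1)$. By (\ref{T}),
$$
A^{-1}\le\eps^{2(\theta(r)-\theta(r-\eps))}+\eps^{1/3-2(\theta(r+\eps^{2/3})-\theta(r))}.
$$
If $\theta$ had a jump at $s\in I$, both terms would tend to zero for $r=s+\eps/2$, $\eps\to0$.
So $\theta$ is continuous on $(0,1)$. Then the last term tends to zero uniformly in $r\in I$, whence
$\theta(r)-\theta(r-\eps)\le C/\ln\frac1\eps$. By Lemma \ref{conv}, $P$ is almost convex on every
$I\Subset(0,1)$, and (\ref{power}) with fixed $\delta$ gives H\"older continuity. Finally,
(\ref{aconv}) would fail at the left endpoint of a maximal interval of constancy of $P$, if this
endpoint were positive.
\end{proof}

All three possibilities occur.

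1. Inequality (\ref{PS}) holds for every nondecreasing convex $P$ (take $M=1$) and for every
increasing bi-Lipschitz $P$. It also holds for $P(r)=2+\ln^{-1/2}(e/r)$, since the values of $P'$ on
$[r/2,2r]\cap(0,1)$ are uniformly comparable. This exponent is not log-H\"older at the origin.

2. For $P(r)=2+\min\{r,\frac12\}$, and for every nondecreasing step function with finitely many
steps and a jump in $(0,1)$, property (\ref{inv}) holds but (\ref{PS}) fails.

3. The function $P(r)=2+{\rm sign}(r-\frac12)\exp(-1/|r-\frac12|)$ is smooth and strictly
increasing, yet (\ref{inv}) fails. Indeed, (\ref{aconv}) is violated for $r=\frac12-s$,
$\eps=s/(2M)$, $s\to+0$, so $P$ is not almost convex on any interval $(\frac12-b,\frac12)$.

\section{Non-radial case}

In this section $R=1$, and $p\ge1$ is an arbitrary continuous function on $\overline\Omega$.
By Lemma \ref{upper}, no summability exponent larger than $\widehat p$ can be guaranteed for
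$\nabla u^*$. We show that $\widehat p$ is the exact threshold.

We saw in the proof of Theorem \ref{radial} that $\widehat p\le p_\#$. Equality holds if $p$ obeys
the maximum principle, for instance if it is subharmonic, radially nondecreasing, or of class $C^1$
without critical points. Indeed, then $p<t$ on $\partial E$ implies $E\Subset\{p<t\}$. For Lebesgue
norms, the idea of pairing the decreasing rearrangement of a function with the increasing
rearrangement of the exponent appears in \cite{FR}.

\begin{thm}\label{genThm}
{\bf 1}. For any $\sigma\in(0,1)$ there is $C$ such that
$$
\int\limits_\Omega|\nabla u^*|^{\widehat p(x)-\sigma}dx\le C(1+\J(u))\qquad\text{for all }u\in\W.
$$

{\bf 2}. If $p\in C^1(\overline\Omega)$ and $\nabla p\ne0$ in $\overline\Omega$, then for any $r_0<1$
there is $C$ such that
$$
\int\limits_{B_{r_0}}|\nabla u^*|^{p_\#(x)}dx\le C(1+\J(u))\qquad\text{for all }u\in\W.
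$$
\end{thm}

The third example in Section 4 shows that for $n\ge2$ one cannot take $\sigma=0$ in general.

\begin{proof}
{\bf 1}. We regard $\widehat p$ as a function of the radius and put $q=\max\{\widehat p-\sigma,1\}$.
By Lemma \ref{transfer} with $H\equiv1$, it suffices to show that
$$
\Hm(\partial^*E\cap\{p\ge q(r)\})\ge cr^{n-1}
$$
for all sets $E\subset\Omega$ of finite perimeter with $|E|=|B_r|$, $0<r<1$.

Suppose that this fails with $c=1/j$ for some $E_j$, $r_j$. By the classical isoperimetric
inequality, $q(r_j)>\min p$ for large $j$, so $q(r_j)=\widehat p(r_j)-\sigma$. Passing to a
subsequence, we assume that $q(r_j)\to t_0\ge\min p$. Put $t=t_0+\sigma/3$ and $t'=t_0+2\sigma/3$.
Then $\Hm(\partial^*E_j\cap\{p>t\})\to0$, and $\widehat p(r_j)>t'$ for large $j$.

Extend $p$ continuously to $B_2$. The compact set $Z=\{x\in\overline\Omega:p\ge t'\}$ is covered by
finitely many components of the open set $\{x\in B_2:p>t\}$. By compactness in $BV_{\rm loc}$ and
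lower semicontinuity of the perimeter, a subsequence of $\chi_{E_j}$ converges in $L^1$ on each of
these components to the constant $0$ or $1$. Let $G_0$ and $G_1$ be the unions of the components
with the respective limits. The sets $Z_i=Z\cap G_i$ are compact, and $G_1\subset\Omega$ because
$E_j\subset\Omega$.

We claim that for large $j$
$$
|Z_1|<|E_j|<|\Omega\setminus Z_0|.
$$
If $Z_i$ is empty, the corresponding inequality is trivial. Otherwise, note that
$Z_i\ne\overline\Omega$ since $t'>\min p$. As $\overline\Omega$ is connected, the relatively open
set $(G_i\cap\overline\Omega)\setminus Z_i$ is nonempty. So $|Z_i|<|G_i\cap\Omega|$, and the claim
follows from the convergence of $\chi_{E_j}$ on $G_i$.

Hence there is a smooth set $E$ with $Z_1\subset E\Subset\Omega\setminus Z_0$ and $|E|=|B_{r_j}|$.
On its boundary $p<t'$, which contradicts $\widehat p(r_j)>t'$.

\smallskip
{\bf 2}. Put $\vartheta=1-1/p$ and $\vartheta_\#=1-1/p_\#$. The level sets of $p$ are null, so
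$|\{\vartheta<\vartheta_\#(r)\}|=|B_r|$. The coarea formula and the relative isoperimetric inequality
in $\Omega$ give
$$
r_2^n-r_1^n\ge c\,r_1^{n-1}\big(\vartheta_\#(r_2)-\vartheta_\#(r_1)\big),\qquad0<r_1<r_2\le r_0.
$$
Thus $\vartheta_\#$ is Lipschitz on $(0,r_0]$, and $\vartheta_\#(+0)=\min\vartheta$.

Take a smooth vector field $Y$ with $Y\cdot\nabla\vartheta\ge1$ in $\overline\Omega$. If
$L=\ln\lambda\ge L_0$, with $L_0$ large, then
${\rm div}(\lambda^\vartheta Y)\ge\frac L2\lambda^\vartheta$. Let $E\subset\Omega$, $|E|=|B_r|$,
$r\le r_0$. By the divergence theorem and the Hardy--Littlewood inequality,
$$
\int\limits_{\partial^*E}\lambda^\vartheta d\Hm\ge cL\int\limits_E\lambda^\vartheta dx
\ge cL\int\limits_{B_r}\lambda^{\vartheta_\#}dx.
$$
If $Lr\ge1$, the shell $r-1/L<|x|<r$ contributes at least $c\lambda^{\vartheta_\#(r)}r^{n-1}$ to the
right-hand side. If $Lr<1$, then $\lambda^\vartheta\ge c\lambda^{\vartheta_\#(r)}$ everywhere, and the
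classical isoperimetric inequality gives the same lower bound for the left-hand side. It remains to
apply Lemma \ref{transfer} with $H\equiv e^{L_0}$, $q=p_\#$ on $(0,r_0]$ and $q=1$ on $(r_0,1)$.
\end{proof}

\section{The case of Steiner symmetrization}

Now let $\Omega=\omega\times B$, where $B$ is the unit ball in $\Real^k$, $1\le k<n$, and
$\omega\subset\Real^{n-k}$ is a bounded domain. We write $x=(x',y)$, and $u^*$ now denotes the
symmetrization in $y$ for each fixed $x'$. The class $\W$ is defined as before. For $k=1$, the
conclusion of the next theorem was derived in \cite[Theorem 5]{BN} from the inequality
$\I(u^*)\le\I(u)$. In fact, finiteness of $\I(u^*)$ is enough.

\begin{thm}
Let $p\ge1$ be bounded and continuous in $\Omega$, and let $\J(u^*)<\infty$ for all $u\in\W$.
Then $p$ does not depend on $y$.
\end{thm}

\begin{proof}
Suppose the contrary. Then there are numbers $1<t<t'$ and open balls $\omega_0\Subset\omega$,
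$D_0,D_1\Subset B$ such that $p<t$ in $\omega_0\times D_0$ and $p>t'$ in $\omega_0\times D_1$. Fix
$y_1\in D_1\setminus\{0\}$. Take a smooth set $E\Subset B$ with $|E|=|B_{|y_1|}|$ which contains one
point of $D_0$ and omits another (balls and measures are now $k$-dimensional). Then
$\partial E\cap D_0\ne\emptyset$.

Choose nonnegative $w\in C_0^\infty(B)$ and $\psi\in C_0^\infty(D_0)$ such that $1$ is a regular value
of $w$, $\{w>1\}=E$, and $\psi\not\equiv0$ on $\partial E$. The function
$\mu(\tau,z)=|\{w+\tau\psi>z\}|$ is smooth near $(0,1)$, and at this point
$$
\partial_z\mu=-\int\limits_{\partial E}\frac{d\mathcal H^{k-1}}{|\nabla w|}<0,\qquad
\partial_\tau\mu=\int\limits_{\partial E}\frac{\psi\,d\mathcal H^{k-1}}{|\nabla w|}>0.
$$
By the implicit function theorem, $(w+\tau\psi)^*(y)=U(\tau,|y|)$ for $|\tau|\le\tau_0$ and $y$ near
$y_1$, where $U$ is smooth and $\partial_\tau U\ge c>0$.

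Let $\phi\in W_t^1(\omega_0)\setminus W_{t'}^1(\omega_0)$ have compact support, $0\le\phi\le\tau_0$.
Let $\zeta\in C_0^\infty(\omega)$ be nonnegative and equal to one in $\omega_0$. The function
$$
u(x',y)=\zeta(x')w(y)+\phi(x')\psi(y)
$$
belongs to $\W$, because its gradient lies in $L^t$ and is bounded outside $\omega_0\times D_0$.
However, for $x'\in\omega_0$ and $y$ near $y_1$ we have $u^*=U(\phi(x'),|y|)$, so
$|\nabla u^*|\ge c|\nabla\phi|$. Since $p>t'$ there, $\J(u^*)=\infty$, a contradiction.
\end{proof}

\end{document}
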